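# Prediction Costs Work in Almost Every Percept–Action Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** An engine that reads a tape extracts the most work when it predicts its input as well as it can. Fiderer, Barth, Smith, and Briegel showed that this principle can fail once the engine's outputs influence its inputs: in one binary memoryless environment, predictive, maximum-entropy, and work-efficient agents form disjoint classes. We prove that the conflict between prediction and efficiency is typical. For every alphabet of at least two symbols, every number of hidden states, and almost every environment, the work capacity is positive, yet every agent that comes close to maximal prediction consumes work. This follows from an explicit trade-off inequality that is independent of the agent's memory size. For full-support environments driven by finitely many past actions, we show that prediction and efficiency are compatible exactly when feedback is absent. We also determine all memoryless channels for which the three classes are disjoint, and show that their disjointness survives weak coupling to arbitrary hidden memory.

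## I. Introduction

An animal that moves, or a controller that adjusts a machine, helps to produce the data it will later observe. Such a system forms a percept–action loop with its surroundings. It stores and overwrites information in every cycle, so the second law limits the work it can gain from the exchange [2].

These limits are best understood in the *tape setting*, where outputs have no effect on later inputs [3]. There, efficient operation requires a predictive memory [4,5]. Recent work extends the theory to individual sequences [6] and to quantum sources and memories [7], still without feedback to the source. Work extraction from quantum processes with feedback is studied in Ref. [8].

Fiderer, Barth, Smith, and Briegel [1] introduced the work capacity of an environment that responds to actions. Their central theorem (Theorem 3 of Ref. [1]) gives an environment in which, at every memory size, no agent achieves two of the following three aims: best prediction, maximum action entropy, and maximum work. Its proof uses one binary memoryless channel. For a two-state family with memory, they also compare the best predictive work rate with numerically optimized agents. We are not aware of a stronger separation result for percept–action loops.

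This leaves two questions. Which environments force an agent to choose between prediction and work? And can a large memory, or slightly imperfect prediction, avoid the choice?

Our main result is that almost every environment with hidden memory forces the choice, and that neither remedy helps. Nearly maximal prediction then gives a strictly *negative* work rate. We complement this with exact classifications for two families of environments, one of which contains Theorem 3 of Ref. [1] as a special case.

Section II recalls the framework. Section III bounds the work of an agent in terms of its predictive gap. Section IV states the separation theorems, Section V gives examples, and Section VI describes what remains open. Proofs are in the Supplemental Material.

## II. Framework

We use the model of Ref. [1]. Logarithms have base 2, $X_{s:t}=(X_s,\dots,X_{t-1})$, and $\langle x_t\rangle_t=\lim_N N^{-1}\sum_{t<N}x_t$. Actions $A_t$ and percepts $S_t$ take values in a common alphabet $\mathcal A=\mathcal S$ of size $n\ge2$. We write $u$ for the uniform distribution on this alphabet.

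**Definition 1.** An *environment* consists of $k$ hidden states, a law for $Z_0$, and a transition matrix $\Phi$ with entries $\phi(s_t,z_{t+1}|a_t,z_t)$. An *agent* consists of $d$ memory states, a law for $(M_0,A_0)$, and transition probabilities $\theta(a_{t+1},m_{t+1}|s_t,m_t)$. Both $k$ and $d$ are finite, and the two systems are initialized independently.

The *emission laws* are $\phi(s|a,z)=\sum_{z'}\phi(s,z'|a,z)$, and $h_{\min}$ is the smallest of their entropies. An environment is a *product channel* if the law of its percept sequence does not depend on the action sequence. This is the tape setting.

Let $P_t=(A_{0:t+1},S_{0:t})$ be the history preceding $S_t$, and put $\Gamma_t=I[P_t;S_t|M_t]$. The *action entropy*, *predictive gap*, and *work rate* of an agent are

$$
H_A=\langle H(A_t|M_t)\rangle_t,\qquad 
\Gamma=\langle\Gamma_t\rangle_t,\qquad 
W=H_A-\langle H(S_t|M_t)\rangle_t. \tag{1}
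$$

Work is measured in units of $k_{\rm B}T\ln2$, under the thermodynamic assumptions of Ref. [1]. These limits exist (Supplemental Material A). An agent is *maximally predictive* if $\Gamma=0$. The *work capacity* $C^{\rm work}$ is the supremum of $W$ over all agents.

Among agents with $d$ memory states, we consider three classes:

- $\mathbb A_{\rm pred}(d)$, the agents that minimize $\Gamma$;
- $\mathbb A_{\rm mea}(d)$, the agents with maximum-entropy actions, $H_A=\log n$;
- $\mathbb A_{\rm eff}(d)$, the agents that maximize $W$.

The class $\mathbb A_{\rm mea}(d)$ is nonempty, and $H(S_t|M_t)\le\log n$. Hence

$$
W\ge0\quad\text{on }\ \mathbb A_{\rm mea}(d)\cup\mathbb A_{\rm eff}(d). \tag{2}
$$

## III. Predictive Agents

In the channel used in Ref. [1], an action affects the very next percept, so a maximally predictive agent must remember it. Hidden memory complicates this argument. The effect of an action may be delayed, it may be offset by a difference in the hidden state, or later actions may erase it. The next definition accounts for all three possibilities.

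A history $\xi=(a_{0:t+1},s_{0:t})$ is *admissible* if the environment can produce its percepts in response to its actions. A *response rule* $\pi$ assigns a next action to each percept word of length $1,\dots,L-1$. Let $Q_\xi^\pi$ be the law of the $L$ percepts following $\xi$ when later actions obey $\pi$. Write $B(Q,Q')=\sum_y\sqrt{Q(y)Q'(y)}$ for the Bhattacharyya coefficient.

**Definition 2.** For $L\ge1$ and $\kappa>0$, an environment is *$(L,\kappa)$-action-revealing* if

$$B(Q_\xi^\pi,Q_{\xi'}^\pi)\le1-\kappa$$

for every response rule $\pi$ and all admissible histories $\xi,\xi'$ of equal length that end in different actions.

This condition is modeled on the revealing conditions for hidden states used in reinforcement learning [9]. Here the object revealed is an action, and it must be revealed under every response rule.

Let $h_2$ be the binary entropy. Define $F(x)=h_2(x)+x\log(n-1)$ for $0\le x\le1-1/n$, and $F(x)=\log n$ for larger $x$.

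**Theorem 1 (Prediction–work trade-off).** *In an $(L,\kappa)$-action-revealing environment, every agent satisfies*

$$
H_A\le F\!\left(\frac{1-2^{-L\Gamma}}{\kappa}\right),
\qquad
W\le F\!\left(\frac{1-2^{-L\Gamma}}{\kappa}\right)-\Gamma-h_{\min}. \tag{3}
$$

The proof is in Supplemental Material B. The idea is that a forgotten action leaves a trace in the next $L$ percepts, and this trace is charged to the predictive gap in one of those rounds.

The memory size does not appear in Eq. (3). At $\Gamma=0$, it gives $H_A=0$ and $W\le-h_{\min}$. Such an agent pays to dispose of the noise in its percepts and cannot recover the expense through its actions.

## IV. Work-Efficient Agent Models

### A. Environments with hidden memory

Call an agent *coin-flipping* if every action is a fresh uniform symbol that it does not record. Formally, neither $\theta(a,m'|s,m)$ nor $p_{M_0A_0}(m,a)$ depends on $a$. Such agents have maximum-entropy actions, and in the tape setting they approach the work capacity [1].

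**Theorem 2 (Main theorem).** *Fix $n\ge2$ and $k\ge1$. The polytope of environment transition matrices contains an open set $\mathcal G$ of full Lebesgue measure with the following property. For each $\Phi\in\mathcal G$ there is $\gamma>0$ such that, for every law of $Z_0$:*

1. *Every agent with $\Gamma\le\gamma$, of any memory size, has $W\le-\gamma$.*
2. *Every coin-flipping agent, of any memory size, has $0\le W\le C^{\rm work}-\gamma$. In particular, $C^{\rm work}\ge\gamma$.*
3. *For every $d$, all agents in $\mathbb A_{\rm eff}(d)\cup\mathbb A_{\rm mea}(d)$ have $\Gamma>\gamma$. For $d\ge d_0:=n^{\lceil(\log k)/\gamma\rceil}$, agents with $\Gamma\le\gamma$ exist, so*

$$\mathbb A_{\rm pred}(d)\cap\big(\mathbb A_{\rm eff}(d)\cup\mathbb A_{\rm mea}(d)\big)=\varnothing.$$

The proof (Supplemental Material C) shows that an environment is action-revealing, with $L=1+\lceil\log_nk\rceil$, unless an explicit nonzero polynomial in $\Phi$ vanishes. Parts 1 and 2 do not assume that any optimum is attained. This matters because exact prediction of a hidden Markov process can require infinite memory.

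### B. Environments of finite order

For the next family, no exceptional null set is needed.

**Definition 3.** An environment has *order $j$ and full support* if $S_t$ is drawn from a strictly positive law $\phi(\cdot|A_{t-j:t+1},S_{t-j:t})$, with fixed symbols at negative times. It is *maskable* if there is a law $v$ such that, for every action word $\mathbf a\in\mathcal A^{j+1}$, some percept word $\mathbf s\in\mathcal S^j$ satisfies $\phi(\cdot|\mathbf a,\mathbf s)=v$.

**Theorem 3.** *Consider an environment of order $j$ and full support.*

1. *If it is not maskable, every maximally predictive agent has $H_A<\log n$ and extracts strictly less work than some agent of the same memory size.*
2. *Suppose the percept law depends only on the last $j+1$ actions. Then, for every $d\ge1$,*

$$
\mathbb A_{\rm pred}(d)\cap\mathbb A_{\rm eff}(d)\ne\varnothing
\iff
\mathbb A_{\rm pred}(d)\cap\mathbb A_{\rm mea}(d)\ne\varnothing
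\iff
\text{the environment is a product channel}.
$$

Within the family of part 2, the tape setting is therefore the only case in which a predictive agent can be efficient. The proof (Supplemental Material D) shows that an efficient agent must use every action in every recurrent memory state. Adding a missing action with probability $\epsilon$ gains work of order $\epsilon\log(1/\epsilon)$ and costs only $O(\epsilon)$.

### C. Memoryless and nearly memoryless environments

For a memoryless channel $\phi(s|a)$, write $\phi q$ for the percept law produced by an action law $q$, and put $f(q)=H(q)-H(\phi q)$. Then $C^{\rm work}=\max f$ [1]. A *block* is a nonempty set $K$ of actions sharing one percept law $v_K$, such that no other action can produce a percept in the support of $v_K$.

**Theorem 4.** *For every memoryless channel and every $d\ge1$:*

1. *$\mathbb A_{\rm pred}(d)$ meets $\mathbb A_{\rm mea}(d)$ if and only if the channel is a product channel.*
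2. *$\mathbb A_{\rm mea}(d)$ meets $\mathbb A_{\rm eff}(d)$ if and only if $\sum_s\phi(s|a)\log(\phi u)(s)$ is independent of $a$.*
3. *$\mathbb A_{\rm pred}(d)$ meets $\mathbb A_{\rm eff}(d)$ if and only if some block satisfies $\log|K|-H(v_K)=\max f$.*

*If all three conditions fail, there is $\epsilon>0$ with the following property. In every environment whose emission laws satisfy $\|\phi(\cdot|a,z)-\phi(\cdot|a)\|_1\le\epsilon$ for all $a,z$, the three classes are mutually exclusive for every $d$. The number of hidden states and their dynamics are unrestricted.*

The proof is in Supplemental Material E. All three conditions fail for almost every memoryless channel. On a binary alphabet, they all fail exactly when the channel is neither a product channel nor a binary symmetric channel. The channel used in Ref. [1] is one such case.

## V. Examples

**Two hidden states.** For $n=k=2$, the polynomial condition behind Theorem 2 reads

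$$\det\Phi\ne0,\qquad \phi(0|a,0)\ne\phi(0|a,1)\quad(a=0,1).$$

Parts 1 and 3 of that theorem hold for every strictly positive $\Phi$ satisfying these conditions.

**Observable states.** Suppose $Z_0$ is fixed and $Z_{t+1}$ is a function of $(Z_t,A_t,S_t)$. The history then determines the state. Suppose also that the emission laws are positive and that $\phi(\cdot|a,z)\ne\phi(\cdot|a',z')$ whenever $a\ne a'$. For each update function, this holds for almost all emission laws, and Definition 2 is satisfied with $L=1$. A constant-action agent that tracks the state has $\Gamma=0$. Thus, for $d\ge k$, every agent in $\mathbb A_{\rm pred}(d)$ has $W\le-h_{\min}<0$.

**The size of the effect.** The set $\mathcal G$ contains environments arbitrarily close to one that always emits the same symbol. Their capacities approach the largest possible value, $\log n$, while their nearly maximally predictive agents lose work.

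The rate $H_A=O(\Gamma\log(1/\Gamma))$ in Eq. (3) cannot be improved. Take a binary symmetric channel with crossover probability $0<\alpha<1/2$, and a memoryless agent that independently plays 1 with small probability $p$. Then $H_A=h_2(p)$, whereas $\Gamma=h_2(\alpha+p(1-2\alpha))-h_2(\alpha)=\Theta(p)$.

**Feedback without a trade-off.** Let actions and percepts be pairs of bits, and fix $0<\alpha<1/2$. The bit $S_t^{(2)}$ is fresh and fair. Independently, $S_t^{(1)}$ equals 1 with probability $\alpha$ if $A_t^{(2)}=S_{t-1}^{(2)}$, and is fair otherwise.

Consider the memoryless agent that copies $S_{t-1}^{(2)}$ into $A_t^{(2)}$ and draws $A_t^{(1)}$ uniformly. It has $H_A=2$, $\Gamma=0$, and $W=1-h_2(\alpha)=2-h_{\min}$, which no agent can exceed. It therefore belongs to all three classes. This environment has feedback and full support, but it is maskable. So "not maskable" in Theorem 3 cannot be weakened to "not a product channel."

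## VI. Discussion and Future Directions

In almost every finite-state environment, actions leave a statistical trace that the agent cannot remove. Predicting this trace requires a record of the actions, and an action that stays on record carries no entropy away from the agent. Nearly maximal prediction then rules out any net gain of work.

Two parts of the three-way separation remain open for general hidden memory.

- **Small memories.** Theorem 2 keeps efficient agents away from maximal prediction at every $d$. It separates them from the best *available* predictors only for $d\ge d_0$. We have not proved that these two classes are generically disjoint below $d_0$.
- **Uniform actions that depend on percepts.** Theorem 2 shows that coin-flipping agents cannot approach capacity. As the last example illustrates, $\mathbb A_{\rm mea}(d)$ also contains other agents. We have separated this whole class from $\mathbb A_{\rm eff}(d)$ only for the environments of Theorem 4.

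---

# Supplemental Material

## A. Conditional independence and short memories

We realize an agent using independent random maps $R_0,R_1,\dots$ from $\mathcal S\times\mathcal M$ to $\mathcal A\times\mathcal M$, chosen so that

$$\Pr[R_t(s,m)=(a,m')]=\theta(a,m'|s,m).$$

Set $(A_{t+1},M_{t+1})=R_t(S_t,M_t)$. Let $\Omega$ consist of $M_0$, $A_0$, and these maps up to a finite time beyond all rounds under consideration. The joint probability of $(\omega,a_{0:t+1},s_{0:t+1},z_{0:t+2})$ is

$$
p(\omega)\,\mathbf 1[\omega\text{ answers }s_{0:t}\text{ with }a_{0:t+1}]\;
p_{Z_0}(z_0)\prod_{\tau=0}^t\phi(s_\tau,z_{\tau+1}|a_\tau,z_\tau). \tag{A1}
$$

The first two factors contain neither $s_t$ nor any hidden state. Writing $P_{\tau,t}=(A_{\tau:t+1},S_{\tau:t})$, we obtain two facts.

**(F1)** Given $P_t=\xi$, the pair $(Z_t,S_t)$ is independent of $\Omega$. The conditional law $b_\xi$ of $Z_t$ does not depend on the agent.

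**(F2)** Given $P_t$ and $Z_\tau$, with $\tau\le t$, the law of $S_t$ depends only on $(P_{\tau,t},Z_\tau)$.

Since $M_t$ is a function of $(\Omega,P_t)$, these facts give

$$
\Gamma_t=H(S_t|M_t)-H(S_t|P_t),\qquad H(S_t|P_t)\ge H(S_t|A_t,Z_t)\ge h_{\min}. \tag{A2}
$$

The process $(M_t,A_t,S_t,Z_t)$ is a finite homogeneous Markov chain [1]. Its laws on windows of fixed length converge along each residue class of some period. Every continuous function of such a law therefore has a Cesàro limit. This covers $H_A$ and $W$.

The next lemma adapts the short-memory argument of Ref. [10]. A quantum version for sources appears in Ref. [7].

**Lemma A1.** *The limit $\Gamma$ exists, and for every $\ell\ge0$,*

$$
0\le\big\langle H(S_t|P_{t-\ell,t})-H(S_t|P_t)\big\rangle_t\le\frac{\log k}{\ell+1}.
$$

*In particular, some agent with $n^\ell$ memory states has $\Gamma\le(\log k)/(\ell+1)$.*

*Proof.* For $\ell\le\tau\le t\le\tau+\ell$, fact (F2) gives

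$$
0\le H(S_t|P_{t-\ell,t})-H(S_t|P_t)
\le H(S_t|P_{\tau,t})-H(S_t|P_t,Z_\tau)
=I[Z_\tau;S_t|P_{\tau,t}].
$$

By the chain rule, the right-hand sides for $t=\tau,\dots,\tau+\ell$ sum to at most $H(Z_\tau)\le\log k$. Divide time into such blocks. The upper and lower Cesàro limits of $H(S_t|P_t)$ then lie within $(\log k)/(\ell+1)$ of $\langle H(S_t|P_{t-\ell,t})\rangle_t$. Since $\ell$ is arbitrary, they coincide. This proves existence and the bound.

For the last claim, use an agent that always plays the same action and stores the last $\ell$ percepts. ∎

## B. The prediction–work trade-off

We use the classical bound of the cutoff rate by mutual information [11], and include its short proof.

**Lemma B1.** *If $P$ has law $w$ and $Y$ has law $Q_\xi$ given $P=\xi$, then*

$$2^{-I[P;Y]}\le\sum_{\xi,\xi'}w(\xi)w(\xi')B(Q_\xi,Q_{\xi'}).$$

*Proof.* Put $\bar Q=\sum_\xi w(\xi)Q_\xi$ and $g(y)=\sum_\xi w(\xi)\sqrt{Q_\xi(y)}$. The Jensen and Cauchy–Schwarz inequalities give

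$$
2^{-I[P;Y]/2}\le\mathbb E\sqrt{\frac{\bar Q(Y)}{Q_P(Y)}}
=\sum_yg(y)\sqrt{\bar Q(y)}
\le\Big(\sum_yg(y)^2\Big)^{1/2}.
$$

Square both sides and expand $g^2$. ∎

*Proof of Theorem 1.* Fix $t$, and set $X=(M_t,R_{t:t+L-1})$ and $Y=S_{t:t+L}$.

For $t\le\tau<t+L$, the pair $(X,S_{t:\tau})$ determines $M_\tau$ and $A_{t+1:\tau+1}$. Hence

$$H(S_\tau|X,S_{t:\tau})\le H(S_\tau|M_\tau).$$

By (F1),

$$H(S_\tau|X,S_{t:\tau},P_t)=H(S_\tau|X,P_\tau)=H(S_\tau|P_\tau).$$

Subtracting, summing over $\tau$, and using Eq. (A2) yields

$$
I[P_t;Y|X]\le G_t:=\sum_{\tau=t}^{t+L-1}\Gamma_\tau. \tag{B1}
$$

Each value $x$ of $X$ fixes a response rule $\pi(x)$. By Eq. (A1), the law of $Y$ given $X=x$ and $P_t=\xi$ is $Q_\xi^{\pi(x)}$.

Let $P_t'$ be a conditionally independent copy of $P_t$ given $X$, and let $A_t'$ be its last action. Lemma B1, Definition 2, and $B\le1$ give

$$2^{-I[P_t;Y|X=x]}\le1-\kappa\Pr[A_t\ne A_t'|X=x].$$

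Average over $x$, then use Jensen's inequality and Eq. (B1). The result is

$$\Pr[A_t\ne A_t']\le\frac{1-2^{-G_t}}{\kappa}.$$

The maps $R_{t:t+L-1}$ are independent of $(M_t,A_t)$, and $A_t-X-A_t'$ is a Markov chain. Fano's inequality therefore gives

$$
H(A_t|M_t)=H(A_t|X)\le H(A_t|A_t')\le F\!\left(\frac{1-2^{-G_t}}{\kappa}\right).
$$

The function $F$ is continuous, concave, and nondecreasing, so the right-hand side is continuous and concave in $G_t$. Averaging over time and using $\langle G_t\rangle_t=L\Gamma$ proves the first bound.

By Eq. (A2), $W=H_A-\Gamma-\langle H(S_t|P_t)\rangle_t\le H_A-\Gamma-h_{\min}$. This proves the second. ∎

## C. Generic environments

### C.1. Almost every environment reveals actions

We use a standard method from generic identifiability of hidden Markov models [12,13]: express a rank condition by a polynomial, then find one model where the polynomial is nonzero.

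Put $L=1+\lceil\log_nk\rceil$. For a response rule $\pi$, let $T_\pi$ be the $n^L\times nk$ matrix whose $(a,z)$ column is the law of the next $L$ percepts, starting from action $a$ and state $z$. Its entries are polynomials in $\Phi$. There are finitely many rules, so

$$\Delta(\Phi)=\prod_\pi\det(T_\pi^{\mathsf T}T_\pi)$$

is also a polynomial.

**Lemma C1.** *If $\Delta(\Phi)\ne0$, the environment is $(L,\kappa)$-action-revealing for some $\kappa>0$ independent of the law of $Z_0$. Moreover, $\Delta$ is nonzero at some transition matrix.*

*Proof.* If $\Delta\ne0$, every $T_\pi$ is injective. Thus there is $\sigma>0$ such that $\|T_\pi x\|_1\ge\sigma\|x\|_1$ for all $x$ and $\pi$.

If $\xi$ ends in $a$, then $Q_\xi^\pi=T_\pi(\delta_a\otimes b_\xi)$. For histories ending in different actions, the vectors $\delta_a\otimes b_\xi$ and $\delta_{a'}\otimes b_{\xi'}$ have disjoint supports. Therefore $\|Q_\xi^\pi-Q_{\xi'}^\pi\|_1\ge2\sigma$. Cauchy–Schwarz gives $\|Q-Q'\|_1^2\le4(1-B(Q,Q')^2)$, so we may take $\kappa=\sigma^2/2$.

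For the second claim, label symbols by $0,\dots,n-1$ and states by $0,\dots,k-1$. Consider the deterministic environment

$$N=ak+z,\qquad s=N\bmod n,\qquad z'=\lfloor N/n\rfloor.$$

Suppose two initial values $N,N'$ produce the same $L$ percepts under a rule $\pi$. Their subsequent actions then agree. In each round, the difference between the two values is divisible by $n$, and the difference in the next round is obtained by dividing by $n$. Hence $n^L$ divides $N-N'$.

Since $|N-N'|<nk\le n^L$, we have $N=N'$. The columns of each $T_\pi$ are thus distinct standard basis vectors, and $\Delta=1$. ∎

For $n=k=2$, we have $T_\pi=O_\pi\Phi$, where $O_\pi$ is block diagonal. Its block indexed by $s$ has entries $\phi(s'|\pi(s),z)$ and determinant $\phi(0|\pi(s),0)-\phi(0|\pi(s),1)$. This gives the conditions in Section V.

### C.2. Biased actions almost always help

Let $\Phi$ be strictly positive, and let the actions be drawn independently with law $q$. Then $(S_t,Z_{t+1})$ is a Markov chain with strictly positive transition probabilities $\sum_aq(a)\phi(s,z'|a,z)$. Let $h(\Phi,q)$ be the entropy rate of its stationary percept process.

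For any initial law, $H(S_t|S_{t-\ell:t})$ converges to its stationary value as $t\to\infty$. Apply Lemma A1, with a constant-action agent, to the product channel that generates this percept process. This gives

$$
h(\Phi,q)=\lim_{\ell\to\infty}\langle H(S_t|S_{t-\ell:t})\rangle_t=\langle H(S_t|S_{0:t})\rangle_t. \tag{C1}
$$

We use the following case of Theorem 1.1 of Han and Marcus [14]. *If a strictly positive finite transition matrix depends analytically on real parameters, then the entropy rate of any fixed function of its stationary Markov chain is real analytic in those parameters.*

It follows that

$$\psi(\Phi)=\frac{d}{d\eta}\,h\big(\Phi,u+\eta(\delta_0-\delta_1)\big)\Big|_{\eta=0}$$

is real analytic on the connected set of strictly positive transition matrices.

**Lemma C2.** *The function $\psi$ is not identically zero. If $\psi(\Phi)\ne0$, there is $\delta>0$, independent of the law of $Z_0$, such that all coin-flipping agents have $W\le C^{\rm work}-\delta$.*

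*Proof.* Take $\phi(s,z'|a,z)=v_a(s)/k$, where $v_0\ne u$ is positive and $v_a=u$ for $a\ne0$. The percepts are then independent with law $u+(1/n+\eta)(v_0-u)$. Entropy is strictly concave along this line and is maximized at $u$. Thus $\psi<0$ in this example.

For a coin-flipping agent, $M_t$ is generated from $S_{0:t}$ and randomness independent of the percept process. Hence $H(S_t|M_t)\ge H(S_t|S_{0:t})$, and Eq. (C1) gives

$$W\le\log n-h(\Phi,u).$$

Next consider agents that draw actions independently from $q$ and store the last $\ell$ percepts. Letting $\ell\to\infty$ in Eq. (C1) gives

$$C^{\rm work}\ge H(q)-h(\Phi,q).$$

Along $q=u+\eta(\delta_0-\delta_1)$, the right-hand side has derivative $-\psi(\Phi)\ne0$ at $\eta=0$. For a small $\eta$ of the appropriate sign, it exceeds $\log n-h(\Phi,u)$. Take $\delta$ to be this excess. ∎

### C.3. Proof of Theorem 2

Let $\mathcal G$ consist of the strictly positive matrices with $\Delta\ne0$ and $\psi\ne0$. By Lemmas C1 and C2, neither analytic function vanishes identically on the interior of the polytope. Their zero sets are therefore relatively closed and have measure zero. So $\mathcal G$ is open and has full measure.

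Fix $\Phi\in\mathcal G$. Positivity gives $h_{\min}>0$. With $\kappa$ and $\delta$ from the two lemmas, choose

$$
0<\gamma\le\min\{\delta,h_{\min}/2\}
\quad\text{such that}\quad
F\!\left(\frac{1-2^{-L\gamma}}{\kappa}\right)\le\frac{h_{\min}}2.
$$

If $\Gamma\le\gamma$, Theorem 1 gives $W\le-h_{\min}/2\le-\gamma$. This proves part 1. Part 2 follows from Lemma C2 and Eq. (2).

Part 1 and Eq. (2) give the first claim of part 3. Finally, Lemma A1 with $\ell=\lceil(\log k)/\gamma\rceil$ supplies an agent with $d_0$ states and $\Gamma\le\gamma$. Adding unused states gives such an agent for every $d\ge d_0$. Every minimizer of $\Gamma$ then has $\Gamma\le\gamma$, which completes the proof. ∎

## D. Environments of finite order

Fix an environment of order $j$ and full support, and call $V_t=(A_{t-j:t+1},S_{t-j:t})$ the *context*. Given an agent, keep its initial law and define

$$
\theta_\epsilon(a,m'|s,m)=(1-\epsilon)\theta(a,m'|s,m)+\frac\epsilon n\sum_b\theta(b,m'|s,m).
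$$

This agent replaces its action by a uniform symbol with probability $\epsilon$, without recording the replacement. The process $(M_t,V_t)$ is a Markov chain whose transition matrix $K_\epsilon$ is affine in $\epsilon$.

Small perturbations can change the long-run law of a reducible chain discontinuously. We first rule this out here.

**Lemma D1.** *There is an integer $J$, independent of $\epsilon$, such that the law of $(M_{NJ+c},V_{NJ+c})$ converges as $N\to\infty$ for each phase $c$. The limits satisfy $p_c^\epsilon=p_c^0+O(\epsilon)$.*

*Proof.* Form a directed graph on $\mathcal M$, with an edge $m\to m'$ whenever $\theta(a,m'|s,m)>0$ for some $a,s$. Every percept is always possible. Thus, for every context and every $\epsilon\in[0,1]$, the possible memory transitions are exactly these edges.

Let $J$ be a common multiple of the periods of the closed strongly connected components of this graph. Let $D_1,\dots,D_r$ be their cyclic classes. Under $K_\epsilon^J$, each set $\{(m,v):m\in D_i\}$ is closed, and the chain enters their union with probability one.

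Fix $m_i\in D_i$. For all sufficiently large $N$, every $m\in D_i$ has a path of length $NJ$ to $m_i$. Starting from $m_i$, fix a possible sequence of $(j+1)J$ percept, action, and memory updates. This sequence has positive probability from every context, and it overwrites the context.

Some power of $K_\epsilon^J$ therefore reaches one common state from every state of the $i$th closed set. On that set, 1 is a simple eigenvalue and all other eigenvalues have modulus below 1.

Consequently, for every $\epsilon$, the eigenvalue 1 of $K_\epsilon^J$ has multiplicity exactly $r$, and the powers of $K_\epsilon^J$ converge to its spectral projection $\Pi_\epsilon$. Choose a small circle about 1 that separates it from the other eigenvalues of $K_0^J$. For small $\epsilon$, this circle encloses exactly $r$ eigenvalues of $K_\epsilon^J$, counted with multiplicity. All of them must equal 1. Hence

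$$\Pi_\epsilon=\frac1{2\pi i}\oint(\zeta I-K_\epsilon^J)^{-1}\,d\zeta=\Pi_0+O(\epsilon).$$

Apply $K_\epsilon^c\Pi_\epsilon$ to the initial law to obtain $p_c^\epsilon$. ∎

Call an agent *exploring* if $p_c^0(m)>0$ implies $p_c^0(m,a)>0$ for every phase $c$ and every current action $a$. Every agent with $H_A=\log n$ is exploring.

**Lemma D2.** *If an agent is not exploring, then $\theta_\epsilon$ has a strictly larger work rate for all sufficiently small $\epsilon>0$.*

*Proof.* The work rate is the average over phases of $H(A|M)-H(S|M)$, evaluated in the limiting laws.

Let $\phi_{\min}>0$ be the smallest emission probability. The entropy $H(S|M)$ is Lipschitz on the convex set of laws satisfying $p(m,s)\ge\phi_{\min}p(m)$, because its partial derivatives $-\log p(s|m)$ are bounded there. By Lemma D1, it changes by $O(\epsilon)$.

The action entropy in phase $c$ is the sum of the nonnegative terms

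$$p_c^\epsilon(m,a)\log\frac{p_c^\epsilon(m)}{p_c^\epsilon(m,a)}.$$

Terms with $p_c^0(m,a)>0$ change by $O(\epsilon)$. All other terms start at zero and cannot decrease.

For some $c,m,a$, we have $p_c^0(m)>0=p_c^0(m,a)$. The definition of $\theta_\epsilon$ gives $p_c^\epsilon(m,a)\ge(\epsilon/n)p_c^\epsilon(m)$, and Lemma D1 gives $p_c^\epsilon(m,a)=O(\epsilon)$. The corresponding term is therefore at least a positive constant times $\epsilon\log(1/\epsilon)$. For small $\epsilon$, this exceeds all the $O(\epsilon)$ losses. ∎

**Lemma D3.** *If an exploring agent is maximally predictive, the environment is maskable.*

*Proof.* Work with the limiting periodic Markov chain, extended to negative times. By Eq. (A2), $\Gamma$ is the average over phases of $I[V_c;S_c|M_c]$. Each of these terms must vanish.

Fix $m_0$ with $p_0^0(m_0)>0$, and let $v$ be the law of $S_0$ given $M_0=m_0$. Every context that occurs together with $m_0$ then has emission law $v$.

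Choose any action word $(a_{-j},\dots,a_0)$. Since the agent is exploring, $(m_0,a_0)$ has positive probability. Thus there are $m_{-1},s_{-1}$ with

$$p_{-1}^0(m_{-1})>0,\qquad\theta(a_0,m_0|s_{-1},m_{-1})>0.$$

The pair $(m_{-1},a_{-1})$ also has positive probability, so we can continue backward to time $-j$.

The resulting path has positive probability: its first memory–action pair does, each agent transition does, and every percept is possible. A context containing the chosen action word therefore occurs with $m_0$, and its emission law is $v$. ∎

*Proof of Theorem 3.* If the environment is not maskable, Lemma D3 shows that a maximally predictive agent is not exploring. It has $H_A<\log n$, and Lemma D2 improves its work rate without adding memory. This proves part 1.

In part 2, being maskable and being a product channel are both equivalent to the emission law being constant. A memoryless constant-action agent has $\Gamma=0$, so $\mathbb A_{\rm pred}(d)$ consists of maximally predictive agents for every $d$. If the emission law is not constant, part 1 makes both intersections empty. If it is constant, the memoryless coin-flipping agent, padded with unused states, belongs to all three classes. ∎

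## E. Memoryless channels and their perturbations

*Proof of Theorem 4.* Define three continuous nonnegative functions on the simplex of action laws:

$$
\begin{aligned}
D_{\rm eff}(q)&=\max f-f(q),\\
D_{\rm mea}(q)&=\log n-H(q),\\
D_{\rm pred}(q)&=H(\phi q)-\sum_aq(a)H(\phi(\cdot|a)).
\end{aligned}
$$

For an agent, let $q_t$ be the conditional law of $A_t$ given $M_t$, and put $\bar D_x=\langle\mathbb E D_x(q_t)\rangle_t$. In the memoryless channel,

$$
W=\max f-\bar D_{\rm eff},\qquad H_A=\log n-\bar D_{\rm mea},\qquad\Gamma=\bar D_{\rm pred}. \tag{E1}
$$

Each $D_x$ has a zero, and any constant $q_t=q$ can be realized at every memory size. Hence an agent belongs to $\mathbb A_x(d)$ exactly when $\bar D_x=0$.

If two of the functions share a zero, the corresponding classes meet. Otherwise, their sum has a positive minimum by compactness, and the classes are disjoint. It remains to find the common zeros.

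*Part 1.* The only zero of $D_{\rm mea}$ is $u$. By strict concavity of entropy, $D_{\rm pred}(q)=0$ exactly when all actions in the support of $q$ have the same percept law. At $q=u$, this is the product condition.

*Part 2.* The function $f=H(A|S)-H(S|A)$ is concave in $q$, since the first term is concave and the second is linear. Delete any percepts that never occur. The interior point $u$ maximizes $f$ exactly when

$$\frac{\partial f}{\partial q(a)}(u)=\log n+\sum_s\phi(s|a)\log(\phi u)(s)$$

is independent of $a$.

*Part 3.* Suppose $q$ maximizes $f$ and all actions in $K=\operatorname{supp}q$ have the same percept law $v$. For $a\notin K$, put $\beta=\sum_{s\in\operatorname{supp}v}\phi(s|a)$.

Mixing a fraction $\epsilon$ of $\delta_a$ into $q$ changes the action entropy by $\epsilon\log(1/\epsilon)+O(\epsilon)$. It changes the percept entropy by $(1-\beta)\epsilon\log(1/\epsilon)+O(\epsilon)$. Optimality forces $\beta=0$, so $K$ is a block.

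On laws supported in $K$, we have $f(q)=H(q)-H(v)$. Hence $\max f=\log|K|-H(v)$. Conversely, the uniform law on a block with this property is a zero of both $D_{\rm pred}$ and $D_{\rm eff}$.

*Stability.* Suppose all three conditions fail. There is then $\delta>0$ such that the sum of any two of the functions $D_x$ is at least $\delta$ everywhere. Let $\omega(\epsilon)$ be the largest entropy difference between two percept laws at $\ell_1$-distance at most $\epsilon$. It tends to zero with $\epsilon$.

In a perturbed environment, the law of $S_t$ given $M_t$ is within $\epsilon$ of $\phi q_t$. Its law given $P_t$ is within $\epsilon$ of $\phi(\cdot|A_t)$. Thus the three identities in Eq. (E1) hold for every agent, with errors at most $\omega(\epsilon)$, $0$, and $2\omega(\epsilon)$, respectively.

Comparing with agents for which $q_t$ is constant gives

$$
\bar D_{\rm eff}\le2\omega(\epsilon)\ \text{ on }\mathbb A_{\rm eff}(d),\qquad
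\bar D_{\rm mea}=0\ \text{ on }\mathbb A_{\rm mea}(d),\qquad
\bar D_{\rm pred}\le4\omega(\epsilon)\ \text{ on }\mathbb A_{\rm pred}(d).
$$

If $6\omega(\epsilon)<\delta$, no agent belongs to two classes. This choice of $\epsilon$ depends on neither $d$ nor the hidden dynamics. ∎

Finally, we verify the two consequences stated after Theorem 4. In a strictly positive channel, the only possible block is $\mathcal A$, so conditions 1 and 3 each imply condition 2. Condition 2 forces $\psi=0$ in Section C.2 with $k=1$, and therefore holds only on a null set.

For a binary channel that is not a product channel, condition 2 becomes

$$\big(\phi(0|0)-\phi(0|1)\big)\log\frac{(\phi u)(0)}{(\phi u)(1)}=0.$$

This holds exactly when the channel is binary symmetric. A binary nonproduct channel has a block only if it is the identity or the bit flip, and both are binary symmetric.
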